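# Solving Inverse Problems with Deep Linear Networks: Gradient Descent with Weight Decay Reaches a Global Minimizer at Near-Linear Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep linear network can be trained to invert underdetermined measurements of signals that lie in an unknown subspace of $\mathbb R^d$. Laus, Parkinson, Charisopoulos, Krahmer and Willett proved that gradient descent with weight decay finds an approximate inverse by a certain finite time, if the width is polynomial in the condition number $\kappa$ and the stable rank of the data. We strengthen their theorem in two ways. First, with the same step size and initialization, width $\widetilde O(L^2d\log^4(e\kappa))$ suffices at depth $L$, and the error matches that of the global minimizer up to a constant. Second, under explicit further bounds on the step size and the weight decay, the iterates converge linearly to a *global minimizer* of the regularized loss, although this loss has spurious local minima for $L\ge3$. The main tool is an inequality showing that the gradient controls the excess of the weight norm over the smallest norm that represents the same map.

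## 1 Introduction

When a neural network is trained to solve an underdetermined inverse problem, many reconstruction maps fit the training data. They can respond very differently to noise, so it matters which one the training algorithm selects.

Laus et al. [1] studied this question in a linear model. The columns of $X\in\mathbb R^{d\times n}$ are training signals spanning an unknown subspace of dimension $s$. Their measurements are $Y=AX$, where $A\in\mathbb R^{m\times d}$ and $m\le d$. A linear network of depth $L\ge2$ and width $d_w$ is trained on
$$
\mathcal L(W)=\frac12\|W_L\cdots W_1Y-X\|_F^2+\frac\lambda2\sum_{\ell=1}^L\|W_\ell\|_F^2. \tag{1.1}
$$
They showed that, at a specified iteration $T$, the network nearly inverts $A$ on the signal subspace and nearly annihilates $\operatorname{range}(Y)^\perp$. Their proof uses the width conditions
$$
d_w\gtrsim L\,d\,\kappa^6(X)\operatorname{sr}(X),\qquad d_w\gtrsim L^3d\,\kappa^4(X)\operatorname{sr}(X)\log^2d_w. \tag{1.2}
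$$

At time $T$, all layers except the first are still close to their random initial values, and hence far from any minimizer of (1.1). It is not evident that further training preserves the fit. For $L\ge3$, even $W=0$ is a local minimizer. The authors of [1] note that they know of no algorithm guaranteed to find a global one.

Our contributions are as follows.

1. We obtain all conclusions of the main theorem of [1] at width $\widetilde O(L^2d\log^4(e\kappa))$, for a larger range of $\lambda$ and over a longer horizon (Theorem 2.3). At this step size, the factor $d$ is necessary (Proposition 2.5).
2. We sharpen the error bounds to the exact order attained by the global minimizer. This also improves the guarantee for noisy test data (Corollary 3.1).
3. We prove that gradient descent from the standard random initialization converges to a global minimizer of (1.1), at every depth and at an explicit linear rate (Theorem 2.6). This part needs a smaller step size and a smaller $\lambda$.
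4. We prove a Polyak–Łojasiewicz inequality for (1.1) with constant of order $\lambda$, which does not require the layers to be balanced (Lemmas 4.1 and 4.3).

### 1.1 Related work

*The regularized loss landscape.* Weight decay on a linear network induces a Schatten quasi-norm penalty on the product [2, 3]. For $L\ge3$ it creates spurious local minima [4, 5]. For orthogonal inputs, Chen, Jiang and Wang classify the critical points and prove a local error bound [6, 7]. Their results give linear convergence to some local minimizer, without determining which one. Kamber and Parhi [8] show that the optimal product in deep matrix factorization is generically unique. Lindsey and Menon [9] prove exponential balancing for the flow that minimizes the norm while holding the product fixed.

*Training with weight decay.* The closest work is [1]. Nguegnang et al. [10] prove that stochastic gradient descent approaches the critical set when the penalty is a higher power of the weight norm. Boursier et al. [11] show that, as $\lambda\to0$, gradient flow first fits the data and then slowly reduces the norm; see also [12]. We are not aware of an earlier proof that randomly initialized gradient descent reaches a global minimizer of (1.1) for $L\ge3$.

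*Width requirements.* Without regularization, Du and Hu [13] prove convergence from Gaussian initialization, and Hu et al. [14] treat orthogonal initialization. Both require width polynomial in the condition number. Our first step keeps the three-part induction of [1, 13], but bounds the gradient in operator norm through a convolution inequality. The resulting logarithm is analogous to the path-length bounds for quadratics in [15]. Our second step uses the balancedness identity [16], its decay under weight decay [17], and the idea of bounding layers through their imbalance and their product [18].

### 1.2 Notation and basic constructions

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a tuple of matrices, $\|V\|_F^2=\sum_\ell\|V_\ell\|_F^2$. The smallest nonzero singular value of $X$ is $\sigma_{\min}(X)$, and
$$
\kappa=\kappa(X)=\frac{\sigma_{\max}(X)}{\sigma_{\min}(X)},\qquad \operatorname{sr}(X)=\frac{\|X\|_F^2}{\|X\|^2},\qquad J=1+\log\kappa .
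$$
The orthogonal projection onto $\operatorname{range}(Y)$ is $P_Y$, and $P_Y^\perp=I-P_Y$. We set $W_{j:i}=W_j\cdots W_i$, with empty products equal to $I$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only universal constants. In matrix identities, $O(x)$ denotes a matrix of operator norm $O(x)$.

We use two classical inequalities [19, Section 3.3], valid for every $p>0$:
$$
\sum_i\sigma_i(B_k\cdots B_1)^p\le\sum_i\prod_{\ell=1}^k\sigma_i(B_\ell)^p\quad\text{(Horn)},\qquad
\sum_i|\lambda_i(B)|^p\le\sum_i\sigma_i(B)^p\quad\text{(Weyl)}.
$$
Here singular values are in decreasing order, and $\lambda_i(B)$ are the eigenvalues of the square matrix $B$.

## 2 Main results

The weights are $W_1\in\mathbb R^{d_w\times m}$, $W_2,\dots,W_{L-1}\in\mathbb R^{d_w\times d_w}$ and $W_L\in\mathbb R^{d\times d_w}$. Given $\eta>0$, we iterate
$$
W_\ell(t+1)=W_\ell(t)-\eta_\ell\nabla_{W_\ell}\mathcal L(W(t)), \tag{GD}
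$$
where
$$
\eta_2=\dots=\eta_L=\frac{\eta}{d_w},\qquad
\eta_1=\begin{cases}\eta/m&\text{(scaled rule)},\\ \eta/d_w&\text{(uniform rule)}.\end{cases}
$$
The uniform rule is ordinary gradient descent on (1.1). The scaled rule is the iteration analyzed in [1, Section 4.2]: it is gradient descent with step $\eta$ in the variables $\sqrt m\,W_1,\sqrt{d_w}\,W_2,\dots,\sqrt{d_w}\,W_L$. We treat both rules, under the two assumptions of [1].

**Assumption 2.1 (Restricted isometry).** Every $x\in\operatorname{range}(X)$ satisfies $0.9\|x\|^2\le\|Ax\|^2\le1.1\|x\|^2$.

**Assumption 2.2 (Initialization).** The initial weights are independent centered Gaussians, with variance $1/m$ in the first layer and $1/d_w$ in the others.

The reference map is the minimum-norm interpolant $W_{\rm oracle}=XY^\dagger$. We denote the learned map by $F(t)=W_{L:1}(t)$ and its residual by $\Phi(t)=F(t)Y-X$. The effective step size of the product and its running sum are
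$$
k_t=\eta_1+(L-1)\frac\eta m(1-\eta_1\lambda)^{2t+1},\qquad \theta_t=\sum_{u<t}k_u .
$$

**Theorem 2.3.** *There are universal constants $c,C>0$ with the following property. Let Assumptions 2.1 and 2.2 hold, and suppose that*
$$
0<\eta\le\frac{m}{L\sigma_{\max}^2(X)},\qquad 0<\lambda\le\frac{\sigma_{\min}^2(X)}{20},\qquad d_w\ge CL^2J^2\big(dJ^2+m\log^2d_w\big). \tag{2.1}
$$
*Define*
$$
T=\Big\lceil\frac{2m\log d_w}{\eta\lambda}\Big\rceil,\qquad
T_\star=\Big\lfloor\frac{c\sqrt{md_w}}{LJ\eta\lambda}\Big\rfloor,\qquad
\mathcal E(t)=\frac{\eta\lambda}{mk_t}+\sqrt{\frac dm}\,\frac{e^{-\sigma_{\min}^2(X)\theta_t/5}}{\theta_t}.
$$
*Then $T<T_\star$, and $\mathcal E(t)\le3\lambda$ for $T/2\le t\le T_\star$. With probability at least $1-e^{-d}$, either rule satisfies, for all $1\le t\le T_\star$,*
$$
\|\Phi(t)\|_F\le\Big(1-\frac{k_{t-1}\sigma_{\min}^2(X)}3\Big)\|\Phi(t-1)\|_F+\frac{2\eta\lambda}m\|X\|_F, \tag{2.2}
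$$
$$
\|\Phi(t)\|_F\lesssim\mathcal E(t)\,\|X^\dagger\|_F,\qquad \|(F(t)-W_{\rm oracle})P_Y\|\lesssim\frac{\mathcal E(t)}{\sigma_{\min}^2(X)}, \tag{2.3}
$$
$$
\|F(t)P_Y^\perp\|\le9\sqrt{d_w/m}\;(1-\eta_1\lambda)^t. \tag{2.4}
$$

**Remark 2.4.** The main theorem of [1] uses the scaled rule, the largest $\eta$ in (2.1), the same $T$, and
$$
\lambda=\gamma\sigma_{\min}^2(X)\sqrt{m/d}\le10^{-7}\sigma_{\min}^2(X)/L .
$$
It gives contraction of the residual by $1-1/(32\kappa^2)$ until the level $O(\gamma\|X\|_F/L)$ is reached. It then gives residual $O(\gamma\|X\|_F)$ until time $T$, and $\|F(T)P_Y^\perp\|\le d_w^{-\Omega(1)}$.

Appendix A.3 derives all three conclusions from Theorem 2.3. Up to a constant, our width condition is implied by (1.2). Our residual bound at time $T$ is of order $\lambda\|X^\dagger\|_F\le\sqrt{m/d}\,\gamma\|X\|_F$.

The linear dependence on $d$ cannot be removed at this step size. The next proposition is proved in Appendix A.4.

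**Proposition 2.5.** *For each $L\ge2$ there is a constant $C_L$ with the following property. Let Assumptions 2.1 and 2.2 hold with $s=1$ and $\max\{m,C_L\}\le d_w\le d/C_L$. Use the scaled rule with $\eta=m/(L\sigma_{\max}^2(X))$ and $0<\lambda\le\sigma_{\min}^2(X)/20$. Then $\|\Phi(1)\|_F\ge2\|\Phi(0)\|_F$ with probability at least $1/2$.*

Our second theorem follows the iterates for all time. Set $\zeta=1$ for the uniform rule and $\zeta=s$ for the scaled rule, and let $\mathcal L_\star=\min\mathcal L$.

**Theorem 2.6.** *There are universal constants $c',C'>0$ with the following property. In the setting of Theorem 2.3, use the step parameter $\eta'>0$ from iteration $T$ onward, and suppose that*
$$
\lambda\le\frac{c'\sigma_{\min}^2(X)}{Ls},\qquad \eta'\le\frac{m}{(C'L\zeta)^L\sigma_{\max}^2(X)}. \tag{2.5}
$$
*A constant step $\eta=\eta'$ is allowed. Then all global minimizers of $\mathcal L$ have the same product $F_\star$, and*
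$$
F_\star P_Y^\perp=0,\qquad \|F_\star Y-X\|_F\asymp\lambda\|X^\dagger\|_F,\qquad \|F_\star-W_{\rm oracle}\|\asymp\frac{\lambda}{\sigma_{\min}^2(X)}. \tag{2.6}
$$
*With probability at least $1-e^{-d}$, the weights $W(t)$ converge to a global minimizer of $\mathcal L$. On the same event, every $t\ge T$ satisfies $\|\Phi(t)\|_F^2\lesssim\lambda Ls$ and*
$$
\mathcal L(W(t))-\mathcal L_\star\lesssim\lambda Ld_w\Big(1-\frac{\eta'\lambda}{2d_w}\Big)^{t-T},\qquad
\|F(t)-F_\star\|_F^2\le(C'L\zeta)^Ld_w\Big(1-\frac{\eta'\lambda}{2d_w}\Big)^{t-T}. \tag{2.7}
$$

By (2.6), the bounds (2.3) at time $T$ already match the errors of the global minimizer up to constants.

**Remark 2.7.** For the uniform rule with constant step, equations (4.1) and (4.2) below give
$$
\mathcal L(W(t))-\mathcal L_\star\ge\tfrac\lambda2(1-\eta\lambda/d_w)^{2t}\|W_1(0)P_Y^\perp\|_F^2 .
$$
So when $m>s$, the exponential rate for the loss in (2.7) is optimal up to a universal factor.

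**Remark 2.8.** Condition (2.5) is more restrictive than (2.1). We do not prove global convergence when the step size of [1] is kept forever. That step size may be used until time $T$, after which one reduction suffices.

## 3 Robustness to noisy test data

The operator-norm estimates give a direct bound on the test error.

**Corollary 3.1.** *On the event of Theorem 2.3, let $F=F(t)$ for the scaled rule with $T\le t\le T_\star$. Alternatively, let $F=F_\star$ in Theorem 2.6. If $x\in\operatorname{range}(X)$ and $y=Ax+e$ with independent noise $e\sim\mathcal N(0,\sigma^2I_m)$, then*
$$
\big(\mathbb E_e\|Fy-x\|^2\big)^{1/2}\lesssim\frac{\lambda}{\sigma_{\min}^2(X)}\|x\|+\sigma\sqrt s .
$$

*Proof.* Since $W_{\rm oracle}Ax=x$ and $Ax\in\operatorname{range}(Y)$,
$$
\mathbb E_e\|Fy-x\|^2=\|(F-W_{\rm oracle})P_YAx\|^2+\sigma^2\|FP_Y\|_F^2+\sigma^2\|FP_Y^\perp\|_F^2 .
$$
The first term is bounded by (2.3) or (2.6). The same bounds and $\|W_{\rm oracle}\|\le0.9^{-1/2}$ give $\|FP_Y\|_F^2\lesssim s$. The last term vanishes for $F_\star$. For $F(t)$, it is at most $81\sigma^2d_w^{-3}$ by (2.4). ∎

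The coefficient of the bias term is $\gamma\sqrt{m/d}$ in the notation of Remark 2.4. The corresponding coefficient in [1, Corollary 3.1] is at least $\gamma\kappa\sqrt{\operatorname{sr}(X)}$.

## 4 Proof of the main results

After some preparation, the proof has three steps. Step 1 follows the iterates until time $T_\star$. Step 2 shows that the product stays near the oracle even when the layers leave their initial values. Step 3 deduces convergence to a global minimizer.

### 4.1 Reduction to the signal subspace

Let $Y=U\Sigma Z^{\mathsf T}$ be a compact singular value decomposition, with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_s)$. Assumption 2.1 and the min–max principle give
$$
0.9\,\sigma_j^2(X)\le\sigma_j^2\le1.1\,\sigma_j^2(X).
$$
Since $\ker X=\ker Y$, we have $X=M\Sigma Z^{\mathsf T}$ with $M=W_{\rm oracle}U$. The columns of $M$ lie in $\operatorname{range}(X)$, and $AM=U$. Hence all $s$ singular values of $M$ lie in $[0.95,1.06]$.

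Put $V_1=W_1U$ and $V_\ell=W_\ell$ for $\ell\ge2$. Define
$$
Q=V_{L:1},\qquad E=Q-M,\qquad f(Q)=\tfrac12\|E\Sigma\|_F^2=\tfrac12\|\Phi\|_F^2,\qquad G=\nabla f(Q)=E\Sigma^2 .
$$
Then
$$
\mathcal L(W)=\widetilde{\mathcal L}(V)+\tfrac\lambda2\|W_1P_Y^\perp\|_F^2,\qquad \widetilde{\mathcal L}(V)=f(Q)+\tfrac\lambda2\|V\|_F^2. \tag{4.1}
$$
Write $g_\ell=V_{L:\ell+1}^{\mathsf T}GV_{\ell-1:1}^{\mathsf T}$, $r_\ell=g_\ell+\lambda V_\ell$ and $\alpha_\ell=1-\eta_\ell\lambda$. Thus $r=\nabla\widetilde{\mathcal L}$. As in [1], the iteration splits into
$$
V_\ell(t+1)=\alpha_\ell V_\ell(t)-\eta_\ell g_\ell(t),\qquad W_1(t+1)P_Y^\perp=\alpha_1W_1(t)P_Y^\perp. \tag{4.2}
$$
The definition of $g_\ell$ gives
$$
\langle g_\ell,V_\ell\rangle=\langle G,Q\rangle,\qquad V_{\ell+1}^{\mathsf T}g_{\ell+1}=g_\ell V_\ell^{\mathsf T},\qquad g_LV_L^{\mathsf T}=GQ^{\mathsf T}. \tag{4.3}
$$

### 4.2 Preliminary derivations

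Horn's inequality and the arithmetic–geometric mean inequality give the known bound [2, 3]
$$
\sum_{\ell=1}^k\|B_\ell\|_F^2\ge k\sum_i\sigma_i(B_k\cdots B_1)^{2/k}. \tag{4.4}
$$
Equality is attained by splitting a singular value decomposition evenly among the factors. Therefore
$$
\varphi(Q):=\frac L2\sum_i\sigma_i(Q)^{2/L}
$$
is the minimum of $\frac12\|V\|_F^2$ over weights with product $Q$, and $\mathcal L_\star=\min(f+\lambda\varphi)$. We call $\mathcal X(V)=\frac12\|V\|_F^2-\varphi(Q)\ge0$ the *excess norm*.

**Lemma 4.1.** *For all weights $V$ and all $\nu>0$,*
$$
2L\nu\,|\langle G,Q\rangle|\le\|g\|_F^2+2\nu^2\varphi(Q). \tag{4.5}
$$
*Consequently, $\|r\|_F^2\ge2\lambda^2\mathcal X(V)$.*

*Proof.* We multiply the layer gradients together. Since $V_{\ell:1}^{\mathsf T}V_{L:\ell+1}^{\mathsf T}=Q^{\mathsf T}$,
$$
g_Lg_{L-1}\cdots g_1=G(Q^{\mathsf T}G)^{L-1}.
$$
Choose a factorization $Q=B_L\cdots B_1$ with $\|B\|_F^2=2\varphi(Q)$. Then
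$$
(\nu B_1^{\mathsf T})\cdots(\nu B_L^{\mathsf T})\,g_L\cdots g_1=\nu^L(Q^{\mathsf T}G)^L .
$$
Apply (4.4) to these $2L$ factors, and then apply Weyl's inequality:
$$
2\nu^2\varphi(Q)+\|g\|_F^2\ge2L\nu\sum_i\sigma_i\big((Q^{\mathsf T}G)^L\big)^{1/L}\ge2L\nu\sum_i|\lambda_i(Q^{\mathsf T}G)|\ge2L\nu|\langle G,Q\rangle| .
$$
This is (4.5). By (4.3), $\|r\|_F^2=\|g\|_F^2+2L\lambda\langle G,Q\rangle+\lambda^2\|V\|_F^2$. Taking $\nu=\lambda$ proves the second claim. ∎

The proof does not use the form of $G$, so the lemma holds for any differentiable loss of the product.

**Lemma 4.2.** *On the ball $\mathbb B=\{Q:\|Q-M\|_F\le0.3\}$, the gradient $\nabla\varphi$ is $4$-Lipschitz in Frobenius norm. If $\lambda\le\sigma_s^2/(200Ls)$, then $f+\lambda\varphi$ has a unique global minimizer $Q_\star$, and $\|Q_\star-M\|_F\le0.1$. In that case every global minimizer of $\mathcal L$ has product $F_\star=Q_\star U^{\mathsf T}$, the relations (2.6) hold, and*
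$$
\widetilde{\mathcal L}(V)-\mathcal L_\star\ge\tfrac14\sigma_s^2\|Q-Q_\star\|_F^2\qquad\text{whenever }Q\in\mathbb B. \tag{4.6}
$$

*Proof.* On $\mathbb B$, all $s$ singular values exceed $1/2$, and $\nabla\varphi(Q)=Q(Q^{\mathsf T}Q)^{1/L-1}$. Let $q$ be the continuous odd function that equals $x^{2/L-1}$ for $x\ge1/2$ and is linear on $[-1/2,1/2]$. It is $4$-Lipschitz. For symmetric matrices $S,S'$ with orthonormal eigenpairs $(x_i,v_i)$ and $(x'_j,v'_j)$,
$$
\|q(S)-q(S')\|_F^2=\sum_{i,j}\big(q(x_i)-q(x_j')\big)^2\langle v_i,v_j'\rangle^2\le16\|S-S'\|_F^2 .
$$
Applying $q$ to $\left(\begin{smallmatrix}0&Q\\Q^{\mathsf T}&0\end{smallmatrix}\right)$ replaces $Q$ by $\nabla\varphi(Q)$. This proves the Lipschitz bound.

A global minimizer $Q_\star$ exists by coercivity. Comparison with $M$ gives
$$
\tfrac12\sigma_s^2\|Q_\star-M\|_F^2\le\lambda\varphi(M)\le\lambda Ls,
$$
so $\|Q_\star-M\|_F\le0.1$. On $\mathbb B$, the function $f+\lambda\varphi$ is strongly convex with parameter $\sigma_s^2-4\lambda\ge\sigma_s^2/2$. This gives uniqueness and (4.6). The formula for $F_\star$ follows from (4.1).

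Finally, stationarity gives $(Q_\star-M)\Sigma^2=-\lambda\nabla\varphi(Q_\star)$. All $s$ singular values of $\nabla\varphi(Q_\star)$ lie in $[0.8,1.2]$. Multiplying on the right by $\Sigma^{-1}$ and by $\Sigma^{-2}$ proves (2.6). ∎

We next prove a gradient inequality of the type introduced by Polyak [20]. It constrains only the product and the last layer.

**Lemma 4.3.** *Let $K\ge1$ and $\lambda\le\sigma_s^2/\max\{200Ls,\,12K^2\}$. If $\|Q-M\|_F\le0.1$ and $\|V_L\|\le K$, then*
$$
\|r\|_F^2\ge\tfrac23\lambda\big(\widetilde{\mathcal L}(V)-\mathcal L_\star\big).
$$

*Proof.* Put $\Delta=Q_\star-Q$ and $\xi=\Delta Q^\dagger V_L$. Then $\xi V_{L-1:1}=\Delta$ and $\|\xi\|_F\le1.2K\|\Delta\|_F$. Replacing $V_L$ by $V_L-\xi$ gives weights with product $Q-\Delta\in\mathbb B$. By (4.4) and the Lipschitz bound in Lemma 4.2,
$$
\tfrac12\|V\|_F^2-\langle V_L,\xi\rangle+\tfrac12\|\xi\|_F^2\ge\varphi(Q-\Delta)\ge2\varphi(Q)-\varphi(Q_\star)-4\|\Delta\|_F^2 .
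$$
Equivalently,
$$
\langle V_L,\xi\rangle+\varphi(Q)-\varphi(Q_\star)\le\mathcal X+\tfrac12\|\xi\|_F^2+4\|\Delta\|_F^2 .
$$
Since $\langle G,\Delta\rangle=\langle g_L,\xi\rangle$, strong convexity of $f$ gives
$$
f(Q)-f(Q_\star)\le-\langle r_L,\xi\rangle+\lambda\langle V_L,\xi\rangle-\tfrac12\sigma_s^2\|\Delta\|_F^2 .
$$
Combining the last two inequalities,
$$
\begin{aligned}
\widetilde{\mathcal L}(V)-\mathcal L_\star
&=f(Q)-f(Q_\star)+\lambda\big(\mathcal X+\varphi(Q)-\varphi(Q_\star)\big)\\
&\le\|r\|_F\|\xi\|_F+2\lambda\mathcal X+\tfrac\lambda2\|\xi\|_F^2+\big(4\lambda-\tfrac12\sigma_s^2\big)\|\Delta\|_F^2\\
&\le\tfrac{3}{2\lambda}\|r\|_F^2+\big(1.44\lambda K^2+4\lambda-\tfrac12\sigma_s^2\big)\|\Delta\|_F^2 .
\end{aligned}
$$
The last line uses Young's inequality and Lemma 4.1. Its second term is nonpositive. ∎

### 4.3 Properties at initialization

From now on, $a=\sqrt{d_w/m}$. The following estimates are obtained by the method of [13, Section 6]. Appendix A.1 gives the proof.

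**Lemma 4.4.** *Let $0<\epsilon\le1$, and let $d_w$ be at least a sufficiently large universal multiple of $L^2d/\epsilon^2$. With probability at least $1-e^{-d}$, the initial weights satisfy:*

1. *$\|V_{L:\ell+1}V_{L:\ell+1}^{\mathsf T}-I\|\le\epsilon$ and $\|V_{\ell:1}^{\mathsf T}V_{\ell:1}-a^2I\|\le\epsilon a^2$ for $1\le\ell<L$;*
2. *$\|V_{j:i}\|\lesssim\sqrt L$ for $2\le i\le j<L$;*
3. *$\|W_1\|\le3a$, $\|V_\ell\|\le3$ for $\ell\ge2$, and $\|E\|\le10\sqrt{d/m}$.*

We take $\epsilon=c/J$ and work on this event. The rest of Section 4 is deterministic.

### 4.4 Step 1: Early convergence at near-linear width

Put $h=\eta/m$, so that $\eta_2=h/a^2$, and put $\alpha=\alpha_1\cdots\alpha_L$. We choose $c$ small and then $C$ large. Condition (2.1) gives
$$
J\sqrt{d/m}+3\log d_w\le\frac{\epsilon a}L,\qquad Lh\sigma_1^2\le1.1,\qquad 1-\alpha\le2h\lambda\le\frac1{10L}. \tag{4.7}
$$
In particular, $a\ge L/\epsilon$. The condition $t\le T_\star$ means $h\lambda t\le\epsilon a/L$, so $T+1\le T_\star$.

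The sequence $k_t$ is nonincreasing, and $h/2\le k_t\le Lh$ for $t\le T_\star$. Under the uniform rule, the lower bound follows from $(2t+1)\eta_1\lambda\le1/2$. Under the scaled rule, $k_t\ge h$.

The scale of the hidden features is $\beta_t=a\sqrt{k_t/(Lh)}$. For $t\le T_\star$ it satisfies
$$
\eta_2\beta_t^2=\frac{k_t}L,\qquad \beta_t\ge\frac a{\sqrt{2L}},\qquad \beta_t\ge\frac{a\alpha_1^t}2. \tag{4.8}
$$
Set $\mu=\sigma_s^2/4$, and define
$$
\omega(\theta)=\frac{e^{-\mu\theta}}{\theta+\sigma_1^{-2}},\qquad \widetilde\omega(\theta)=e^{-\mu\theta}\omega(\theta).
$$
The condition number enters the width only through the following elementary bounds, proved in Appendix A.2:
$$
\begin{gathered}
\sum_{u<t}k_u\omega(\theta_u)\lesssim J,\qquad \sum_{u<t}k_u\widetilde\omega(\theta_t-\theta_{u+1})\lesssim J,\\
\sum_{u<t}k_u\omega(\theta_u)\widetilde\omega(\theta_t-\theta_{u+1})\lesssim J\omega(\theta_t).
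\end{gathered} \tag{4.9}
$$

Let $\Delta_1(t)=V_1(t)-\alpha_1^tV_1(0)$, and let $\Delta_\ell(t)=V_\ell(t)-V_\ell(0)$ for $\ell\ge2$.

**Proposition 4.5.** *There are universal constants $C_B,C_C$ such that, for all $0\le t\le T_\star$:*

- $\mathcal A(t)$: $\ \|G(t)\|\le25\big(h\lambda/k_t+\sqrt{d/m}\,\omega(\theta_t)\big)$.
- $\mathcal B(t)$: $\ \|V_{L:\ell+1}(t)-V_{L:\ell+1}(0)\|\le C_B\epsilon$ *and* $\|V_{\ell:1}(t)-\alpha_1^tV_{\ell:1}(0)\|\le C_B\epsilon\beta_t$ *for* $1\le\ell<L$.
- $\mathcal C(t)$: $\ \|\Delta_1(t)\|\le C_C\epsilon a/L$, *and* $\|\Delta_\ell(t)\|\le C_C\epsilon L^{-3/2}$ *for* $\ell\ge2$.

The next three lemmas prove the proposition by induction, including the case $t=0$. We fix $C_C$ first, then $C_B$, and then $c$. Once $C_B\epsilon\le1$, the statement $\mathcal B(t)$, Lemma 4.4 and (4.8) imply
$$
\|V_{L:\ell+1}(t)\|\le3,\qquad\|V_{\ell:1}(t)\|\le4\beta_t\qquad(1\le\ell<L). \tag{4.10}
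$$

**Lemma 4.6.** *If $\mathcal A(u)$ and $\mathcal B(u)$ hold for all $u<t$, then $\mathcal C(t)$ holds.*

*Proof.* By (4.9) and (4.7),
$$
S_t:=\sum_{u<t}k_u\|G(u)\|\lesssim h\lambda t+J\sqrt{d/m}\lesssim\epsilon a/L. \tag{4.11}
$$
Since $\eta_1\le k_u$, equations (4.2) and (4.10) give $\|\Delta_1(t)\|\le3S_t$. For $\ell\ge2$, equations (4.10) and (4.8) give
$$
\eta_2\|g_\ell(u)\|\le12\eta_2\beta_u\|G(u)\|\lesssim\frac{k_u\|G(u)\|}{a\sqrt L}.
$$
Therefore
$$
\|\Delta_\ell(t)\|\lesssim\eta_2\lambda t+\frac{S_t}{a\sqrt L}\lesssim\frac{\epsilon}{aL}+\frac\epsilon{L^{3/2}}\lesssim\frac\epsilon{L^{3/2}} .
$$
None of the implied constants depends on $C_B$ or $c$. ∎

**Lemma 4.7.** *$\mathcal C(t)$ implies $\mathcal B(t)$.*

*Proof.* For $2\le i\le j\le L$, telescoping gives
$$
V_{j:i}(t)-V_{j:i}(0)=\sum_{\ell=i}^jV_{j:\ell+1}(t)\,\Delta_\ell(t)\,V_{\ell-1:i}(0).
$$
Let $N_j=\max_{2\le i\le j+1}\|V_{j:i}(t)\|$. By Lemma 4.4(2) and $\mathcal C(t)$, the sum has norm $O(C_C\epsilon N_j)$. For small $c$, this is at most $N_j/2$. It follows that $N_j\lesssim\sqrt L$ for $j<L$, and that $N_L\lesssim1$. Taking $j=L$ proves the first half of $\mathcal B(t)$.

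For $j<L$, we also have
$$
V_{j:1}(t)-\alpha_1^tV_{j:1}(0)=V_{j:2}(t)\Delta_1(t)+\alpha_1^t\sum_{\ell=2}^jV_{j:\ell+1}(t)\,\Delta_\ell(t)\,V_{\ell-1:1}(0).
$$
The norm of the right side is $O\big(C_C\epsilon(a/\sqrt L+a\alpha_1^t)\big)$. By (4.8), this is $O(C_C\epsilon\beta_t)$. ∎

**Lemma 4.8.** *If $\mathcal A(u)$ holds for $u<t$ and $\mathcal B(u)$ holds for $u\le t$, then $\mathcal A(t)$ holds.*

*Proof.* We compare the product with a linear recursion and then sum the errors.

*A recursion for the error.* Fix $u<t$. Telescoping the updates (4.2) gives the exact identity
$$
Q(u+1)=\alpha Q(u)-\sum_{\ell=1}^L\eta_\ell\,\alpha_1\cdots\alpha_{\ell-1}\,V_{L:\ell+1}(u+1)V_{L:\ell+1}(u)^{\mathsf T}\,G(u)\,V_{\ell-1:1}(u)^{\mathsf T}V_{\ell-1:1}(u).
$$
By $\mathcal B(u)$, $\mathcal B(u+1)$ and Lemma 4.4(1), the matrix to the left of $G(u)$ is $I+O(\epsilon)$. For $\ell\ge2$, the matrix to its right is $a^2\alpha_1^{2u}I+O(\epsilon\beta_u^2)$. Also, $\alpha_2\cdots\alpha_{\ell-1}=1+O(\epsilon)$.

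Thus the first summand is $\eta_1G(u)$, with error $O(\epsilon\eta_1\|G(u)\|)$. Each other summand is $h\alpha_1^{2u+1}G(u)$, with error $O(\epsilon k_u\|G(u)\|/L)$ by (4.8). Hence
$$
E(u+1)=E(u)(\alpha I-k_u\Sigma^2)-(1-\alpha)M+R(u),\qquad\|R(u)\|\lesssim\epsilon k_u\|G(u)\|. \tag{4.12}
$$
The same argument gives $\|R(u)\|_F\lesssim\epsilon k_u\|G(u)\|_F$.

*Solving the recursion.* Put $\Pi_{u,t}=\prod_{v=u}^{t-1}(\alpha I-k_v\Sigma^2)$. Then
$$
G(t)=E(0)\Sigma^2\Pi_{0,t}-(1-\alpha)M\sum_{u<t}\Sigma^2\Pi_{u+1,t}+\sum_{u<t}R(u)\Sigma^2\Pi_{u+1,t}. \tag{4.13}
$$
Since $0.95\le\alpha\le1$, we have $|\alpha-y|\le e^{-y}$ for $0\le y\le1.1$. For $x\in[\sigma_s^2,\sigma_1^2]$ and $\theta\ge0$,
$$
xe^{-x\theta}\le e^{-2\mu\theta}\frac{x}{1+x\theta/2}\le2\widetilde\omega(\theta).
$$
Therefore $\|\Sigma^2\Pi_{u,t}\|\le2\widetilde\omega(\theta_t-\theta_u)$.

*Bounding the three terms.* The first term of (4.13) has norm at most $20\sqrt{d/m}\,\omega(\theta_t)$.

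The sum in the second term is a diagonal matrix. Since $k_v\ge k_t$ for $v\le t$, its entry corresponding to $x=\sigma_i^2$ has absolute value at most
$$
\sum_{j\ge0}xe^{-jk_tx}\le\frac{1+k_tx}{k_t}\le\frac{2.1}{k_t}.
$$
So the second term has norm at most $5h\lambda/k_t$.

By (4.12), $\mathcal A(u)$ and (4.9), the third term has norm at most
$$
O(\epsilon J)\,\big(h\lambda/k_t+\sqrt{d/m}\,\omega(\theta_t)\big).
$$
Since $\epsilon J=c$, the prefactor is at most $5$ for small $c$. Adding the three bounds proves $\mathcal A(t)$. ∎

*Proof of Theorem 2.3.* For $T/2\le t\le T_\star$, we have $\theta_t\ge hT/4\ge\log(d_w)/(2\lambda)$. The exponential in $\mathcal E(t)$ is then at most $d_w^{-2}$, so $\mathcal E(t)\le3\lambda$.

Since $\mu\ge\sigma_{\min}^2(X)/5$, Proposition 4.5 gives $\|G(t)\|\le25\mathcal E(t)$. Now (2.3) follows from
$$
\|\Phi\|_F=\|G\Sigma^{-1}\|_F,\qquad \|(F-W_{\rm oracle})P_Y\|=\|G\Sigma^{-2}\|.
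$$
The bound (2.4) follows from (4.2), (4.10) and $\|W_1(0)\|\le3a$.

For (2.2), fix $u<T_\star$ and put $H=k_uG(u)-R(u)$. For small $c$, we have $\|R(u)\|_F\le0.01k_u\|G(u)\|_F$. Dropping the time index,
$$
\begin{aligned}
\|(\alpha E-H)\Sigma\|_F^2&\le\|E\Sigma\|_F^2-2\alpha\langle G,H\rangle+\sigma_1^2\|H\|_F^2\\
&\le\|E\Sigma\|_F^2-\big(2\cdot0.95\cdot0.99-1.1\cdot1.01^2\big)k_u\|G\|_F^2\\
&\le\big(1-\tfrac34k_u\sigma_s^2\big)\|E\Sigma\|_F^2 .
\end{aligned}
$$
Take square roots and use (4.12). Since $\|M\Sigma\|_F=\|X\|_F$ and $\frac38\sigma_s^2\ge\frac13\sigma_{\min}^2(X)$, we obtain (2.2). ∎

**Corollary 4.9.** *At time $T$, we have $f\lesssim\lambda s$, $\mathcal L\lesssim\lambda Ld_w$, $\|V_1\|\le4a$, and $\|V_\ell\|\le4$ for $\ell\ge2$. Under the scaled rule, we also have $\|V_1(T)\|\lesssim1$.*

*Proof.* The bounds $4a$ and $4$ follow from $\mathcal C(T)$. Since $\|G(T)\|\le75\lambda$, we have $f\lesssim\lambda^2s/\sigma_s^2\le\lambda s$. Together with (4.2), these estimates give the bound on $\mathcal L$.

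Under the scaled rule, $\alpha_1^{T/2}\le1/d_w$, and
$$
\|V_1(T)\|\le3a\alpha_1^T+3\sum_{u<T}\alpha_1^{T-1-u}h\|G(u)\|.
$$
By (4.11), the first term and the terms with $u<T/2$ contribute $O(a/d_w)=O(1)$. The remaining terms have $\|G(u)\|\le75\lambda$, so they contribute at most $225$. ∎

### 4.5 Step 2: The fit persists for all time

We now allow the layers to move far from their initial values. In Steps 2 and 3, $\eta_\ell$ and $\alpha_\ell$ refer to the step sizes used from time $T$ onward, still with $\eta_2=\dots=\eta_L$. Given $h'>0$ and $b\ge1$, we consider two cases:

- **(U)** $\eta_1=\eta_2=h'/b^2$. Set $\chi=0$ and $\zeta=1$.
- **(S)** $b=1$ and $\eta_1=h'\ge2\eta_2$. Set $\chi=1$ and $\zeta=s$.

The full loss is of order $\lambda Ld_w$ at time $T$, which is too large to rule out a loss of rank. We instead track
$$
\psi=f(Q)+\frac{\chi\lambda}2\|V_1\|_F^2 .
$$

**Proposition 4.10.** *Let $C_0\ge3$ and $K=4C_0\sqrt{L\zeta}$. Assume that*
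$$
\lambda\le\frac{\sigma_s^2}{200C_0^2Ls},\qquad\delta:=Lh'\sigma_1^2(K+1)^{2L-2}\le\frac1{8K^2}. \tag{4.14}
$$
*Suppose that at time $T$ we have $\psi\le C_0\lambda s$, $\|V_1\|\le C_0b$, and $\|V_\ell\|\le C_0$ for $\ell\ge2$. Then, for every $t\ge T$, we have $\psi(t)\le C_0\lambda Ls$, and $V(t)$ lies in*
$$
\mathcal K=\big\{V:\ \|Q-M\|_F\le0.1,\quad\|V_1\|\le bK,\quad\|V_\ell\|\le K\text{ for }\ell\ge2\big\}.
$$

Note that (4.14) implies $12\lambda K^2\le\sigma_s^2$.

To keep the discretization error independent of $d_w$, we use the norm
$$
\|\xi\|_{(s)}=\sup\{\|\xi B\|_F:\ B\text{ has }s\text{ columns},\ \|B\|\le1\}.
$$
It satisfies $\|\xi\|\le\|\xi\|_{(s)}\le\min\{\|\xi\|_F,\sqrt s\|\xi\|\}$. A superscript $+$ denotes the next iterate.

**Lemma 4.11.** *If $V\in\mathcal K$, then*
$$
f^+\le f-\sum_\ell\eta_\ell\langle g_\ell,r_\ell\rangle+\delta\Big(\frac{\eta_1}{b^2}\|r_1\|_F^2+\eta_2\sum_{\ell\ge2}\|r_\ell\|_{(s)}^2\Big). \tag{4.15}
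$$

*Proof.* Put $\xi_\ell=-\eta_\ell r_\ell$ and $z=\|\xi_1\|_F/b+\sum_{\ell\ge2}\|\xi_\ell\|_{(s)}$. Since $\|G\|_F\le\sigma_1^2/10$, each of the $L$ summands in $z$ is at most
$$
h'\big(K^{L-1}\sigma_1^2/10+\lambda\sqrt sK\big)\le h'\sigma_1^2K^{L-1}.
$$
Hence $z\le\delta\le1$. The identity $Q^+-Q=\sum_\ell V^+_{L:\ell+1}\xi_\ell V_{\ell-1:1}$ then gives
$$
\|Q^+-Q\|_F\le b(K+1)^{L-1}z .
$$
Telescoping also gives $\|V^+_{L:\ell+1}-V_{L:\ell+1}\|\le(K+1)^{L-\ell-1}z$. So replacing $V^+$ by $V$ in that identity changes the sum by at most $b(K+1)^{L-2}z^2$ in Frobenius norm. Therefore
$$
\begin{aligned}
f^+&=f+\langle G,Q^+-Q\rangle+\tfrac12\|(Q^+-Q)\Sigma\|_F^2\\
&\le f+\sum_\ell\langle g_\ell,\xi_\ell\rangle+\sigma_1^2(K+1)^{2L-2}b^2z^2 .
\end{aligned}
$$
Finally, Cauchy–Schwarz and $\eta_2\le\eta_1=h'/b^2$ show that $b^2z^2$ is at most $Lh'$ times the expression in parentheses in (4.15). ∎

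**Lemma 4.12.** *If $V\in\mathcal K$, then*
$$
\psi^+\le\alpha_2\psi-\tfrac14\eta_2\|g\|_F^2+3\eta_2\lambda^2Ls .
$$

*Proof.* By (4.14), for $\ell\ge2$,
$$
\delta\|r_\ell\|_{(s)}^2\le2\delta\|g_\ell\|_F^2+2\delta\lambda^2sK^2\le\tfrac14\|g_\ell\|_F^2+\tfrac14\lambda^2s .
$$
Using (4.3), the contribution of layer $\ell$ to (4.15) is thus at most
$$
\eta_2\big(-\tfrac34\|g_\ell\|_F^2-\lambda\langle G,Q\rangle+\tfrac14\lambda^2s\big).
$$
In case (U), the same bound holds for $\ell=1$, because $\|V_1\|_F^2/b^2\le sK^2$.

In case (S), we add the change in $\frac\lambda2\|V_1\|_F^2$ to the contribution of the first layer. The result is
$$
-\eta_1\big(1-\delta-\tfrac12\eta_1\lambda\big)\|r_1\|_F^2\le-\eta_2\|r_1\|_F^2=-\eta_2\big(\|g_1\|_F^2+2\lambda\langle G,Q\rangle+\lambda^2\|V_1\|_F^2\big).
$$
In both cases,
$$
\frac{\psi^+-\psi}{\eta_2}\le-\tfrac34\|g\|_F^2-(L+\chi)\lambda\langle G,Q\rangle-\chi\lambda^2\|V_1\|_F^2+\tfrac14\lambda^2Ls .
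$$
Apply (4.5) with $\nu=2(L+\chi)\lambda/L\le3\lambda$. Since $2\varphi(Q)\le1.16Ls$ on $\mathcal K$,
$$
(L+\chi)\lambda|\langle G,Q\rangle|\le\tfrac14\|g\|_F^2+2.61\lambda^2Ls .
$$
Moreover, $g_LV_L^{\mathsf T}=GQ^{\mathsf T}$ gives $K^2\|g\|_F^2\ge0.85^2\|G\|_F^2\ge\sigma_s^2f$. Hence $\frac14\|g\|_F^2\ge\lambda f$. Substituting these two bounds proves the lemma. ∎

For $t\ge T$, define
$$
\Psi_t=\psi(t)+\frac{\eta_2}4\sum_{u=T}^{t-1}\alpha_2^{t-1-u}\|g(u)\|_F^2 .
$$

**Lemma 4.13.** *If $\Psi_t\le C_0\lambda Ls$, then $V(t)\in\mathcal K$.*

*Proof.* By (4.14), $\|Q-M\|_F^2\le2\Psi_t/\sigma_s^2\le0.01$. It remains to bound the layers.

*Case (S).* We have $\|V_1\|_F^2\le2\Psi_t/\lambda\le K^2$. For $\ell\ge2$, equation (4.2) and Cauchy–Schwarz give
$$
\|V_\ell(t)\|\le C_0+\eta_2\sum_{u=T}^{t-1}\alpha_2^{t-1-u}\|g(u)\|_F\le C_0+\sqrt{4\Psi_t/\lambda}\le K .
$$

*Case (U).* Let $D_\ell=V_{\ell+1}^{\mathsf T}V_{\ell+1}-V_\ell V_\ell^{\mathsf T}$. By (4.3),
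$$
D_\ell^+=\alpha_2^2D_\ell+\eta_2^2\big(g_{\ell+1}^{\mathsf T}g_{\ell+1}-g_\ell g_\ell^{\mathsf T}\big).
$$
Thus $\|D_\ell(t)-\alpha_2^{2(t-T)}D_\ell(T)\|\le4\eta_2\Psi_t\le1$. With $\Lambda=2C_0^2$, it follows that
$$
-\Lambda b^2I\preceq D_1(t)\preceq\Lambda I,\qquad\|D_\ell(t)\|\le\Lambda\quad(2\le\ell<L). \tag{4.16}
$$

Suppose that $\|V_L\|^2>L\Lambda$, and let $v_L$ be a top left singular vector of $V_L$. Working downward, define $x_\ell=\|V_\ell^{\mathsf T}v_\ell\|^2$ and $v_{\ell-1}=V_\ell^{\mathsf T}v_\ell/\sqrt{x_\ell}$. By (4.16),
$$
x_{\ell-1}\ge\|V_\ell v_{\ell-1}\|^2-\Lambda\ge\langle v_\ell,V_\ell v_{\ell-1}\rangle^2-\Lambda=x_\ell-\Lambda .
$$
So every $x_\ell$ exceeds $\Lambda$, and $\|Q^{\mathsf T}v_L\|^2=\prod_\ell x_\ell>\Lambda^L$. This contradicts $\|Q\|\le1.16$.

Hence $\|V_L\|^2\le L\Lambda$. Using (4.16) again gives $\|V_\ell\|^2\le2L\Lambda$ for $\ell\ge2$, and $\|V_1\|^2\le3L\Lambda b^2$. Since $K^2=8L\Lambda$, the proof is complete. ∎

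*Proof of Proposition 4.10.* We have $\Psi_T\le C_0\lambda Ls$. If this bound holds at time $t$, then $V(t)\in\mathcal K$ by Lemma 4.13. Lemma 4.12 then gives
$$
\Psi_{t+1}\le(1-\eta_2\lambda)\Psi_t+3\eta_2\lambda^2Ls\le C_0\lambda Ls .
$$
The proposition follows by induction. ∎

### 4.6 Step 3: Convergence to a global minimizer

*Proof of Theorem 2.6.* The claims about $F_\star$ follow from Lemma 4.2.

Put $h'=\eta'/m$. The uniform rule is case (U) with $b=a$, and the scaled rule is case (S). By Corollary 4.9, the hypotheses at time $T$ in Proposition 4.10 hold with a universal $C_0$. For small $c'$ and large $C'$, condition (2.5) implies (4.14). Thus, for all $t\ge T$, we have $V(t)\in\mathcal K$ and $\|\Phi(t)\|_F^2\le2C_0\lambda Ls$.

Add the change in the full penalty to (4.15). Since $\|\cdot\|_{(s)}\le\|\cdot\|_F$,
$$
\widetilde{\mathcal L}^+\le\widetilde{\mathcal L}-\sum_\ell\eta_\ell\big(1-\delta-\tfrac12\eta_\ell\lambda\big)\|r_\ell\|_F^2\le\widetilde{\mathcal L}-\tfrac34\sum_\ell\eta_\ell\|r_\ell\|_F^2. \tag{4.17}
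$$
Since $\eta_1\ge\eta_2$, Lemma 4.3 yields
$$
\widetilde{\mathcal L}^+-\mathcal L_\star\le\big(1-\tfrac12\eta_2\lambda\big)\big(\widetilde{\mathcal L}-\mathcal L_\star\big).
$$
The other term in (4.1) contracts by $\alpha_1^2\le1-\eta_2\lambda/2$. Together with $\mathcal L(W(T))\lesssim\lambda Ld_w$, this proves the first bound in (2.7).

By (4.6) and (4.1),
$$
\|F-F_\star\|_F^2\le\|Q-Q_\star\|_F^2+K^{2L-2}\|W_1P_Y^\perp\|_F^2\lesssim\frac{K^{2L}}\lambda(\mathcal L-\mathcal L_\star).
$$
This proves the second bound, after enlarging $C'$.

Finally, (4.17) gives $\|V^+-V\|_F^2\le\frac43\eta_1(\widetilde{\mathcal L}-\mathcal L_\star)$. The step lengths are therefore summable, so $V(t)$ converges. Also $W_1(t)P_Y^\perp\to0$. Hence $W(t)$ converges, and its limit has loss $\mathcal L_\star$. ∎

**Remark 4.14.** One may also run the scaled rule until time $T$, and then use the common step $h'=(C'L)^{-L}\sigma_{\max}^{-2}(X)$ in every layer. By Corollary 4.9, this is case (U) with $b=1$. The same proof gives global convergence with contraction factor $1-h'\lambda/2$, which does not depend on the width.

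## 5 Conclusions and future directions

*Step size and weight decay.* Gradient descent with weight decay reaches a global minimizer of (1.1) from the standard initialization, at a width that depends only polylogarithmically on the conditioning of the data. The factor $(C'L\zeta)^L$ in (2.5) comes from bounding products of layers by products of their norms. The factor $1/s$ in the bound on $\lambda$ comes from controlling the error in Frobenius norm. We do not know whether either is necessary.

*Narrow networks.* Proposition 2.5 concerns the step size of [1]. A global minimizer needs only width $s$, and it remains open whether smaller steps allow comparable guarantees near that width.

## Appendix A. Supplementary proofs

### A.1 Proof of Lemma 4.4

Let $B$ be one of $V_{L:\ell+1}^{\mathsf T}$, $V_{\ell:1}/a$, or $V_{j:i}$, with indices as in the lemma. For a fixed unit vector $v$, rotation invariance shows that $\|Bv\|^2$ is a product of at most $L$ independent copies of $\Xi=\chi^2_{d_w}/d_w$.

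The standard bounds $\log y-1/y\le\Gamma'(y)/\Gamma(y)\le\log y$ give, for $1\le|p|\le d_w/4$,
$$
\log\mathbb E\,\Xi^p=\int_0^p\Big(\frac{\Gamma'}{\Gamma}\big(\tfrac{d_w}2+x\big)-\log\tfrac{d_w}2\Big)dx\le\frac{2p^2+4|p|}{d_w}\le\frac{6p^2}{d_w}.
$$
Markov's inequality with $p=\pm\epsilon d_w/(48L)$ yields
$$
\mathbb P\big\{\,\big|\|Bv\|^2-1\big|>\epsilon/2\big\}\le\mathbb P\big\{\,\big|\log\|Bv\|^2\big|>\epsilon/4\big\}\le2e^{-\epsilon^2d_w/(384L)} .
$$

Fix a subspace of dimension $k\le\epsilon^2d_w/(2000L)$. Its unit sphere has a $1/4$-net of size at most $9^k$. The norm of a symmetric form is at most twice its largest absolute value on this net. So the restriction of the form $B^{\mathsf T}B-I$ has norm at most $\epsilon$, except with probability $2e^{-\epsilon^2d_w/(1000L)}$. Taking $k=d$ and $k=s$ proves (1).

For (2), split the $d_w$ coordinates into $O(L)$ blocks of size at most $d_w/(2000L)$. The preceding estimate with $\epsilon=1$ bounds each block of columns by $\sqrt2$ in operator norm. Hence $\|B\|^2\lesssim L$.

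For (3), we use the following bound [21, Theorem II.13]. If $p\ge q$, the largest singular value of a $p\times q$ standard Gaussian matrix exceeds $\sqrt p+\sqrt q+u$ with probability at most $e^{-u^2/2}$. The smallest falls below $\sqrt p-\sqrt q-u$ with at most the same probability.

Taking $u=\sqrt{d_w}$ bounds the individual layers. Next, condition on $V_{L-1:1}$ and apply the bound with $u=2\sqrt d$ to the restriction of $V_L$ to its range. Except with probability $e^{-2d}$,
$$
\|Q\|\le4\sqrt{d/d_w}\,\|V_{L-1:1}\|\le8\sqrt{d/m},
$$
and so $\|E\|\le10\sqrt{d/m}$.

The total failure probability is at most $e^{-2d}+O(L^3)e^{-\epsilon^2d_w/(1000L)}\le e^{-d}$. ∎

### A.2 Proof of (4.9)

Put $\ell_0=\sigma_1^{-2}$. Over an interval of length $k_u\le1.1\ell_0$, each of $\omega$ and $\widetilde\omega$ changes by a factor of at most $4$. It therefore suffices to bound the corresponding integrals.

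Splitting at $1/\mu$ gives
$$
\int_0^\infty\widetilde\omega\le\int_0^\infty\omega\le\log\Big(1+\frac{4\sigma_1^2}{\sigma_s^2}\Big)+1\lesssim J .
$$
This proves the first two bounds. For the third, partial fractions give
$$
\int_0^\theta\omega(x)\widetilde\omega(\theta-x)\,dx=\frac{e^{-\mu\theta}}{\theta+2\ell_0}\int_0^\theta e^{-\mu(\theta-x)}\Big(\frac1{x+\ell_0}+\frac1{\theta-x+\ell_0}\Big)dx\le2\omega(\theta)\int_0^\infty\omega .
$$
For the first summand we used $\int_0^\theta u(\theta-x)v(x)\,dx\le\int_0^\theta u(x)v(x)\,dx$, which holds when $u$ and $v$ are decreasing. ∎

### A.3 Recovering the main theorem of [1]

Use the parameters of Remark 2.4. Put $x=\gamma\sqrt{m/d}/L\le10^{-7}$, so that $h\lambda=x/\kappa^2$. Let $\tau$ be the first time at which $\|\Phi(t)\|_F\le24\gamma\|X\|_F/L$, and let $t_0=\lceil12\kappa^2\log(1/x)\rceil$.

Since $h\lambda t_0\le10^{-4}$, we have $t_0<T$, and $k_t\ge Lh/2$ for $t\le t_0$. For $t<\min\{\tau,t_0\}$, inequality (2.2) gives
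$$
\|\Phi(t+1)\|_F\le\Big(1-\frac1{6\kappa^2}\Big)\|\Phi(t)\|_F+\frac{2x}{\kappa^2}\|X\|_F\le\Big(1-\frac1{12\kappa^2}\Big)\|\Phi(t)\|_F .
$$
As $\|\Phi(0)\|_F\le11\sqrt{d/m}\,\|X\|_F$, this forces $\tau\le t_0$. So the contraction holds for every $t<\tau$.

Since $k_t\ge h$, induction using (2.2) gives, for $\tau\le t\le T_\star$,
$$
\|\Phi(t)\|_F\le\max\Big\{\frac{24\gamma}L,\frac{6\lambda}{\sigma_{\min}^2(X)}\Big\}\|X\|_F\le12\gamma\|X\|_F .
$$
Finally, (2.4) gives $\|F(T)P_Y^\perp\|\le9d_w^{-3/2}\le1/d_w$. ∎

### A.4 Proof of Proposition 2.5

Put $\rho=d/d_w$ and $\nu=h\sigma_1^2\in[0.9/L,\,1.1/L]$. At initialization, define the vectors
$$
x_\ell=V_{\ell:1}/a,\qquad y_\ell=V_{L-1:\ell+1}^{\mathsf T}x_{L-1}\qquad(1\le\ell<L).
$$
Then $\langle x_\ell,y_\ell\rangle=\|x_{L-1}\|^2=:p$ for every $\ell$.

For large $C_L$, the concentration bounds of Appendix A.1 show that the following hold together with probability at least $1/2$:

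- $p\in[0.9,1.1]$ and $\|x_1\|\le3$;
- $\|V_\ell\|\le3$ for $1<\ell<L$;
- all singular values of $V_L$ lie in $[\sqrt\rho-2,\sqrt\rho+2]$.

On this event, $V_L^{\mathsf T}V_L=\rho I+O(\sqrt\rho)$. Since $a\ge1$, we also have $V_L^{\mathsf T}G=a\sigma_1^2(\rho x_{L-1}+O(\sqrt\rho))$. Let $O_L$ denote a bound with constants depending on $L$. Equation (4.2) gives
$$
\begin{aligned}
V_1^+/a&=-\nu\rho\,y_1+O_L(\sqrt\rho),\\
V_\ell^+&=-\nu\rho\,y_\ell x_{\ell-1}^{\mathsf T}+O_L(\sqrt\rho)\qquad(1<\ell<L),\\
V_L^{\mathsf T}V_L^+&=\rho\big(\alpha_2I-\nu x_{L-1}x_{L-1}^{\mathsf T}\big)+O(\sqrt\rho).
\end{aligned}
$$
Multiplying these identities,
$$
V_L^{\mathsf T}Q^+/a=\rho^L(-\nu)^{L-1}p^{L-2}(\alpha_2-\nu p)\,x_{L-1}+O_L(\rho^{L-1/2}).
$$
Here $\alpha_2-\nu p\ge0.975-0.605>0.3$. For large $\rho$, it follows that $\|Q^+-M\|\ge c_La\rho^{L-1/2}$ for some $c_L>0$. On the other hand, $\|Q-M\|\lesssim a\sqrt\rho$. Since $\|\Phi\|_F=\sigma_1\|Q-M\|$ when $s=1$, the claim follows for large $C_L$. ∎
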